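# Optimal-Rate Analysis of Single-Loop Natural Actor-Critic with Compatible Function Approximation, beyond Fisher Non-Degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural actor-critic (NAC) with compatible function approximation makes one temporal difference update and one policy update per sample of a single Markovian trajectory. Wang, Wang, Zhou and Zou (2024) proved that its best iterate reaches an expected optimality gap of $\epsilon+O(\sqrt{\varepsilon_{\rm actor}})$ after $\tilde O(\epsilon^{-3})$ samples, provided that the Fisher matrix is uniformly positive definite. We show that the same algorithm, with different step sizes, needs only $\tilde O(\epsilon^{-2})$ samples. The guarantee holds for the last iterate, with high probability, and without any critic approximation error. If the projection radius of the critic shrinks over time, Fisher non-degeneracy can be replaced by a strictly weaker, local condition. Every log-linear policy class on a finite ergodic MDP satisfies this condition, and under it the exponent of $\epsilon$ is optimal. Earlier $\tilde O(\epsilon^{-2})$ bounds for general policy classes use inner loops, Hessian estimates or importance weights. Our proof never bounds the tracking error of the critic. It compares a rescaled critic with the compatible fit of a density ratio, and the leading actor and critic terms then cancel exactly.

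## 1 Introduction

In natural actor-critic methods (Kakade, 2001; Peters & Schaal, 2008), a critic evaluates the current policy while an actor follows an estimate of the natural gradient. If the critic uses the score function of the policy as its feature vector (Sutton et al., 1999), then its ideal parameter is the natural gradient itself. The resulting algorithm inverts no matrix and needs no separate class of value functions.

Wang et al. (2024, Theorem 2) analyzed this algorithm for average-reward problems, with a single loop and a single trajectory. They proved
$$\min_{t\le T}\mathbb E[J^*-J(\omega_t)]\le O(T^{-1/3}\log^3T)+O(\sqrt{\varepsilon_{\rm actor}}),\tag{1}$$
where $\varepsilon_{\rm actor}$ measures the expressive power of the policy class. Ganesh et al. (2025a) later obtained the rate $T^{-1/2}$ with two inner loops and multilevel Monte Carlo, but their bound contains a critic approximation error $\varepsilon_{\rm critic}$. Single-loop actor-critic methods have since reached $T^{-1/2}$ for tabular discounted problems (Hamza & Chen, 2026; Kumar et al., 2026). We prove this rate for single-loop NAC with general smooth policies, and we weaken the assumptions.

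### 1.1 Challenges and Contributions

The first challenge is that tracking arguments stall at $T^{-1/3}$. A critic with step size $\alpha$ fluctuates at scale $\sqrt\alpha$, and an actor with step size $\beta\le\alpha$ leaves an optimization error $1/(\beta T)$. The sum of the two is at least of order $T^{-1/3}$.

The second challenge is the Fisher assumption. It fails for softmax policies. Moreover, when it is imposed on all of $\mathbb R^d$, every policy in the class already lies within the uniform approximation floor (Proposition 3). An informative theorem should therefore use local assumptions and allow the Fisher matrix to degenerate.

Our contributions are as follows.

- **A pathwise bound (Theorem 1).** With high probability, the algorithm satisfies the potential inequality of the exact natural gradient flow up to an additive constant. Approximation error is charged only at the policies visited.
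- **An improvement of (1) (Corollary 1).** Under the hypotheses of Wang et al., and with their projection radius, the last iterate has gap $O(T^{-1/2}\log^2T)+O(\sqrt{\varepsilon_{\rm actor}})$.
- **Degenerate Fisher matrices (Theorem 2, Corollary 2).** The same rate holds under a weaker condition on a single Kullback–Leibler (KL) ball. For softmax classes with realizable action values, the algorithm approaches the global optimum with no error floor, no added exploration and no assumed concentrability.
- **Optimality (Proposition 4).** In the setting of Theorem 2, no algorithm improves on $T^{-1/2}$.

### 1.2 Related Work

**Table 1.** Sample complexity for global optimality, omitting logarithmic factors and the actor approximation error.

| Reference | Policies | Single-loop | Samples | Iterate | Comments |
|---|---|---|---|---|---|
| Khodadadian et al. (2022) | tabular | yes | $\epsilon^{-6}$ | in expectation | discounted |
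| Hamza & Chen (2026) | tabular | yes | $\epsilon^{-2}$ | last, in expectation | discounted, off-policy |
| Kumar et al. (2026) | tabular | yes | $\epsilon^{-2}$ | last, in expectation | discounted, sample buffer |
| Arda & Eryilmaz (2026) | mirror descent | no | $\epsilon^{-2}$ | last, high probability | tabular or linear critic |
| Ganesh et al. (2025a) | general | no | $\epsilon^{-2}$ | average, in expectation | $F\succeq\lambda I$, error $\varepsilon_{\rm critic}$ |
| Wang et al. (2024) | general | yes | $\epsilon^{-3}$ | best, in expectation | $F\succeq\lambda I$ |
| **This paper** | general | yes | $\epsilon^{-2}$ | last, high probability | $F$ may be singular, no $\varepsilon_{\rm critic}$ |

**Natural actor-critic analyses.** Table 1 lists the closest results. Within their narrower policy classes, Hamza and Chen need weaker ergodicity than we do, and Arda and Eryilmaz obtain sharper dependence on the mixing time. To our knowledge, no earlier single-loop actor-critic analysis gives $\tilde O(\epsilon^{-2})$ for general policies on one trajectory.

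**Actor-only analyses.** For discounted problems with independent episodes, $\tilde O(\epsilon^{-2})$ is known through Hessian corrections (Fatkhullin et al., 2023), an accelerated inner loop (Mondal & Aggarwal, 2024) and importance weights (Cesani et al., 2026). Ganesh et al. (2025b) treat average rewards using Hessian estimates, with bounds that grow with the number of states. These works assume Fisher non-degeneracy or weak gradient domination.

**Techniques we build on.** The KL potential for smooth policies is from Agarwal et al. (2021), and adding a time-weighted gap to a distance is a classical device (Bansal & Gupta, 2019). Viewing the parameter increments as the output of an online learner on a small ball is the idea of Cutkosky et al. (2023). Hu et al. (2022) confined actor-critic iterates to a KL ball in linear MDPs. Critics that are slower than the actor appear in Bhatnagar et al. (2023). We handle Markovian bias with the auxiliary chain of Zou et al. (2019), as Wang et al. do. The new ingredients are the reference point of Section 3.1 and the cancellation it produces.

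## 2 Preliminaries

**Markov decision processes.** The state space $\mathcal S$ is measurable, the action space $\mathcal A$ is finite, the transition kernel is $P$, and the reward $R$ takes values in $[0,1]$. We write $x=(s,a)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\mu\|_{\rm TV}=\sup_{|f|\le1}|\int f\,d\mu|$.

Each $\omega\in\mathbb R^d$ gives a positive policy $\pi_\omega$ and a kernel $P_\omega$ on state-action pairs. Its stationary distribution is $D_\omega$, with state marginal $d_\omega$. Define
$$J(\omega)=\mathbb E_{D_\omega}R,\qquad Q_\omega=\sum_{t\ge0}\big(P_\omega^tR-J(\omega)\big),\qquad V_\omega(s)=\sum_a\pi_\omega(a|s)Q_\omega(s,a),$$
and $A_\omega=Q_\omega-V_\omega$. Fix an optimal policy $\pi^*$ with stationary distribution $D_*$ and average reward $J^*$. Put
$$\Delta(\omega)=J^*-J(\omega)\in[0,1],\qquad \mathrm{KL}(\omega)=\mathbb E_{D_*}\log\frac{\pi^*(a|s)}{\pi_\omega(a|s)}\ge0.$$
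We assume that $\mathrm{KL}(\omega_0)$ is finite at the initial point. For a uniform initial policy it is at most $\log|\mathcal A|$.

**Compatible function approximation.** The compatible feature is $\phi_\omega(s,a)=\nabla_\omega\log\pi_\omega(a|s)$. It has mean zero under $\pi_\omega(\cdot|s)$ for every $s$. The policy gradient and the Fisher matrix are
$$\nabla J(\omega)=\mathbb E_{D_\omega}[\phi_\omega Q_\omega]=\mathbb E_{D_\omega}[\phi_\omega A_\omega],\qquad F_\omega=\mathbb E_{D_\omega}[\phi_\omega\phi_\omega^\top].$$
The natural gradient $\bar\theta_\omega=F_\omega^\dagger\nabla J(\omega)$ minimizes $\mathbb E_{D_\omega}(A_\omega-\phi_\omega^\top\theta)^2$ and satisfies $F_\omega\bar\theta_\omega=\nabla J(\omega)$. We measure approximation by the signed error
$$\mathcal E(\omega)=\mathbb E_{D_*}[A_\omega-\phi_\omega^\top\bar\theta_\omega].$$

Wang et al. work on a parameter set $\mathcal W$ on which
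$$F_\omega\succeq\lambda I,\qquad D_*\le C_\infty D_\omega,\qquad \mathbb E_{D_\omega}(A_\omega-\phi_\omega^\top\bar\theta_\omega)^2\le\varepsilon_{\rm actor},\tag{2}$$
with $\lambda>0$. Under (2), Jensen's inequality gives $\mathcal E(\omega)\le\sqrt{C_\infty\varepsilon_{\rm actor}}$, and the chain rule for relative entropy gives $\mathrm{KL}(\omega)\le\log C_\infty$.

## 3 Main Results

Let $\Pi_r$ be the Euclidean projection onto the ball of radius $r$ centered at the origin. When $B_t$ is constant, Algorithm 1 is the NAC algorithm of Wang et al.

> **Algorithm 1: Single-loop NAC with compatible features**
>
> Start from any $\omega_0$ and $x_0$, with $\|\theta_0\|\le B_0$ and $\eta_0\in[0,1]$. For $t=0,\dots,T-1$:
>
> 1. Sample $s_{t+1}\sim P(\cdot|x_t)$ and $a_{t+1}\sim\pi_{\omega_t}(\cdot|s_{t+1})$.
> 2. TD error: $e_t=R(x_t)-\eta_t+(\phi_{\omega_t}(x_{t+1})-\phi_{\omega_t}(x_t))^\top\theta_t$.
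> 3. Trace: $z_t=\sum_{j=\max(0,t-k)}^t\phi_{\omega_j}(x_j)$.
> 4. Average reward: $\eta_{t+1}=\eta_t+\gamma_t(R(x_t)-\eta_t)$.
> 5. Critic: $\theta_{t+1}=\Pi_{B_{t+1}}(\theta_t+\alpha_te_tz_t)$.
> 6. Actor: $\omega_{t+1}=\omega_t+\beta\theta_t$.

The next two assumptions are also made by Wang et al., and they are in force throughout.

**Assumption 1 (Uniform ergodicity).** There are $m\ge1$ and $\rho\in(0,1)$ such that $\|P_\omega^t(x,\cdot)-D_\omega\|_{\rm TV}\le m\rho^t$ for all $\omega$, $x$ and $t\ge0$.

**Assumption 2 (Bounded, Lipschitz features).** For all $\omega,\omega'$ and $x$, we have $\|\phi_\omega(x)\|\le C_\phi$ and $\|\phi_\omega(x)-\phi_{\omega'}(x)\|\le L_\phi\|\omega-\omega'\|$.

We write $H=m/(1-\rho)$ and $L_F=2C_\phi L_\phi+HC_\phi^3$.

### 3.1 Critic: A New Reference Point

Let $g_\omega=\mathbb E_{D_*}\phi_\omega=-\nabla\mathrm{KL}(\omega)$.

**Assumption 3 (Regular density-ratio fit).** On a Borel set $\mathcal W$ containing $\omega_0$, there is an $L_u$-Lipschitz map $u:\mathcal W\to\mathbb R^d$ with
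$$F_\omega u(\omega)=g_\omega,\qquad\|u(\omega)\|\le U.$$

The equation $F_\omega u=g_\omega$ is the normal equation for regressing the density ratio $D_*/D_\omega$ on the compatible features. The fit need not be accurate, and the algorithm never computes it. The next two propositions show that Assumption 3 is strictly weaker than Fisher non-degeneracy.

**Proposition 1.** If $F_\omega\succeq\lambda I$ on $\mathcal W$, then Assumption 3 holds with $U=C_\phi/\lambda$ and $L_u=L_\phi/\lambda+C_\phi L_F/\lambda^2$.

**Proposition 2.** Let $\mathcal S$ be finite, let every stationary policy induce an irreducible aperiodic chain on $\mathcal S$, and take $\pi^*$ deterministic. Let
$$\pi_\omega(a|s)\propto\exp\big(\psi(s,a)^\top f(\omega)\big).$$
Here the features $\psi(s,a)\in\mathbb R^p$ are arbitrary, and $f:\mathbb R^d\to\mathbb R^p$ has a bounded, Lipschitz Jacobian $M_\omega$ with $\inf_\omega\lambda_{\min}(M_\omega M_\omega^\top)>0$. Then Assumptions 1 and 2 hold, and Assumption 3 holds on $\{\omega:\mathrm{KL}(\omega)\le r\}$ for every $r\ge\mathrm{KL}(\omega_0)$.

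If, in addition, each $Q_\omega$ has the form $\psi(s,a)^\top v+b(s)$, then $\mathcal E\equiv0$.

The choice $f(\omega)=\omega$ gives all log-linear classes, including tabular softmax. The Fisher matrix is singular everywhere in the tabular case, and also whenever $d>p$.

### 3.2 Non-asymptotic Bound for NAC

Fix $T\ge3$, $\delta\in(0,1)$ and $c\in(0,1]$, and set
$$\ell=\log(T/\delta),\qquad\bar\beta=\frac{c}{\ell^2\sqrt T},\qquad\kappa=\frac c\ell.$$
We always assume $T\ge\ell^4/c^2$, so that $\bar\beta\ge1/T$. The algorithm is run with
$$\beta\in[1/T,\bar\beta],\qquad S_t=1+\beta t,\qquad\alpha_t=\gamma_t=\frac{\beta}{\kappa S_{t+1}},\qquad k=\Big\lceil\frac{\log T}{1-\rho}\Big\rceil.\tag{3}$$
For a number $B\ge U$, we allow two choices of radius.

- **Shrinking radius:** $B_t=B/S_t$.
- **Fixed radius:** $B_t=B$. In this case only, we also assume $F_\omega\succeq\lambda I$ on $\mathcal W$.

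Let $\tau=\inf\{t:\omega_t\notin\mathcal W\}$ and $K=\Delta(\omega_0)+\mathrm{KL}(\omega_0)+1$.

**Theorem 1.** Under Assumptions 1–3 there is $c_0\in(0,1]$ such that the following holds for every $c\le c_0$ and either choice of radius. With probability at least $1-\delta$, for all $N\le\min(T,\tau)$,
$$(1+\beta N)\,\Delta(\omega_N)+\mathrm{KL}(\omega_N)\le K+\beta\sum_{t=0}^{N-1}\mathcal E(\omega_t).\tag{4}$$
The number $1/c_0$ is bounded by a polynomial in $m$, $1/(1-\rho)$, $C_\phi$, $L_\phi$, $L_u$, $B$ and, for the fixed radius, $1/\lambda$. It has no other dependence on $d$, $\mathcal S$ or $\mathcal A$.

In all statements below, $c\le c_0$.

**Corollary 1.** As in Wang et al., suppose that the iterates lie in a set $\mathcal W$ on which (2) holds. Use any fixed radius $B\ge C_\phi/\lambda$ and take $\beta=\bar\beta$. With probability at least $1-\delta$,
$$J^*-J(\omega_T)\le\frac{(2+\log C_\infty)\log^2(T/\delta)}{c\sqrt T}+\sqrt{C_\infty\varepsilon_{\rm actor}}.$$

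The radius used by Wang et al. satisfies $B\ge C_\phi/\lambda$. Taking $\delta=1/T$ gives the same order in expectation. The sample complexity in (1) thus improves from $\tilde O(\epsilon^{-3})$ to $\tilde O(\epsilon^{-2})$, and the minimum over iterates disappears.

Bounds with a uniform floor, including (1) and Corollary 1, have the following limitation.

**Proposition 3.** If Assumption 3 holds with $\mathcal W=\mathbb R^d$, then $\sup_\omega\Delta(\omega)\le\sup_\omega\mathcal E(\omega)$. In particular, if (2) holds on all of $\mathbb R^d$, then every $\omega$ satisfies $\Delta(\omega)\le\sqrt{C_\infty\varepsilon_{\rm actor}}$.

The assumptions should therefore be imposed on a proper subset of $\mathbb R^d$, and one should prove that the iterates remain there. The KL term in (4) makes this possible.

**Theorem 2.** Suppose that Assumption 3 holds on $\mathcal W=\{\omega:\mathrm{KL}(\omega)\le K+1\}$, and that $\mathcal E\le\varepsilon$ on this set, where $\varepsilon\in[0,1]$. Use the shrinking radius. Each of the following holds with probability at least $1-\delta$.

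(i) If $\beta=\min\{\bar\beta,1/(\varepsilon T)\}$, then for all $t\le T$ we have $\omega_t\in\mathcal W$ and $\Delta(\omega_t)\le(K+1)/(1+\beta t)$. In particular,
$$J^*-J(\omega_T)\le(K+1)\max\Big\{\frac{\log^2(T/\delta)}{c\sqrt T},\ \varepsilon\Big\}.$$

(ii) If $\beta=\bar\beta$, which requires no knowledge of $\varepsilon$, then $\min_{t\le T}\Delta(\omega_t)\le\varepsilon+K\ell^2/(c\sqrt T)$.

**Corollary 2.** Consider the setting of Proposition 2, with each $Q_\omega$ of the stated form. Tabular softmax is an example. Start from the uniform policy, and use the shrinking radius with $\beta=\bar\beta$. With probability at least $1-\delta$,
$$J^*-J(\omega_T)\le\frac{(3+\log|\mathcal A|)\,\ell^2}{c\sqrt T},\qquad\sum_{t<T}\big(J^*-J(\omega_t)\big)\le\frac{2(3+\log|\mathcal A|)}{c}\,\ell^3\sqrt T.$$

**Remark 1.** In Corollary 2 the constant $c$ depends on the MDP and the policy class, but not on $T$ or $\delta$. Our bound on $1/c$ is exponential in the inverse of the smallest stationary state probability, because we derive coverage of $\pi^*$ from a KL bound.

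*Proof sketch of Theorem 1.* Let $y_t=S_t\theta_t$, $u_t=u(\omega_t)$ and
$$\mathcal L_t=S_t\Delta(\omega_t)+\mathrm{KL}(\omega_t)+\frac\kappa2\|y_t-u_t\|^2.$$
Below, $\Delta$, $\nabla J$, $F$, $g$ and $\mathcal E$ are evaluated at $\omega_t$.

**Step 1 (Actor).** To first order, the first two terms change by $\beta\Delta-\beta y_t^\top\nabla J-\beta g^\top\theta_t$.

**Step 2 (Critic).** The mean critic direction is approximately $\nabla J-F\theta_t$. So the last term changes by about $\beta(y_t-u_t)^\top(\nabla J-F\theta_t)$.

**Step 3 (Cancellation).** Since $Fu_t=g$, all terms linear in $\theta_t$ cancel. Since $\Delta-u_t^\top\nabla J=\mathcal E$, what remains is $\beta\mathcal E-(\beta/S_t)y_t^\top Fy_t$.

**Step 4 (Remainders).** The motion of $u_t$ and the rescaling cost $O(\kappa\beta/S_t)(1+\|y_t\|^2)$ per step. Sampling noise costs $\tilde O(\beta^2)(1+\|y_t\|^2)$ per step. A shrinking radius keeps $y_t$ bounded. With a fixed radius, the negative quadratic term absorbs the multiples of $\|y_t\|^2$. In both cases the total cost is at most one.

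### 3.3 Lower Bound

Lower bounds of order $\epsilon^{-2}$ are well known in related models; see, for example, Cesani et al. (2026). A standard two-point argument confirms that our assumptions do not permit a faster rate.

**Proposition 4.** For each $T$ there are two MDPs and a common policy class satisfying the hypotheses of Theorem 2 with $\varepsilon=0$ and with constants independent of $T$, such that the following holds. Any algorithm that observes $T$ transitions and outputs a stationary policy has, on one of the two MDPs, an optimality gap of at least $1/(32\sqrt T)$ with probability at least $1/4$.

## 4 Conclusion

Single-loop NAC with compatible features attains the rate $\tilde O(T^{-1/2})$ in its last iterate, from one trajectory and without critic error. With a shrinking radius it does so for policy classes whose Fisher matrix is singular.

The optimality statement concerns only the exponent of $T$, and we have not optimized the other parameters. As in earlier analyses, the tuning uses the horizon and bounds on problem constants. We do not address the stationarity bound of Wang et al. for ordinary actor-critic. We also leave open whether the rate $T^{-1/2}$ holds for smooth classes that violate Assumption 3.

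# Appendix

## A Supporting Lemmas and Proofs of Propositions 1–3

### A.1 Supporting Lemmas

The first lemma is standard. We include its proof to fix the constants.

**Lemma 1.** The maps $\omega\mapsto P_\omega(x,\cdot)$ and $\omega\mapsto D_\omega$ are Lipschitz in total variation, with constants $C_\phi$ and $HC_\phi$. The maps $g_\omega$, $F_\omega$ and $\nabla J(\omega)$ are Lipschitz with constants $L_\phi$, $L_F$ and $L_J=2H^2C_\phi^2+HL_\phi$. Also $\|g_\omega\|\le C_\phi$, $\|F_\omega\|\le C_\phi^2$ and $\|\nabla J(\omega)\|\le HC_\phi$.

*Proof.* The claim for $P_\omega$ follows from $\sum_a\|\nabla\pi_\omega(a|s)\|\le C_\phi$.

Let $Z_\omega=\sum_{t\ge0}(P_\omega^t-\mathbf 1D_\omega)$. Its norm on bounded functions is at most $H$, and
$$(I-P_\omega)Z_\omega=Z_\omega(I-P_\omega)=I-\mathbf 1D_\omega,\qquad Z_\omega\mathbf 1=0,\qquad Q_\omega=Z_\omega R.$$
Hence $|Q_\omega|\le H$ and $D_{\omega'}-D_\omega=D_{\omega'}(P_{\omega'}-P_\omega)Z_\omega$. Together with Assumption 2, this gives every claim except the Lipschitz bound on $\nabla J$.

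For that bound, subtract the two Poisson equations:
$$(I-P_\omega)(Q_{\omega'}-Q_\omega)=(P_{\omega'}-P_\omega)Q_{\omega'}+J(\omega)-J(\omega').$$
Applying $Z_\omega$ shows that $Q_{\omega'}-Q_\omega$ is within $H^2C_\phi\|\omega'-\omega\|$ of a constant function. Now write
$$\nabla J(\omega')-\nabla J(\omega)=D_{\omega'}[\phi_{\omega'}(Q_{\omega'}-Q_\omega)]+D_{\omega'}[(\phi_{\omega'}-\phi_\omega)Q_\omega]+(D_{\omega'}-D_\omega)[\phi_\omega Q_\omega].$$
The constant drops out of the first term because $D_{\omega'}[\phi_{\omega'}]=0$. Bounding the three terms gives $L_J$. ∎

**Lemma 2.** For $\omega\in\mathcal W$, we have $\Delta(\omega)-u(\omega)^\top\nabla J(\omega)=\mathcal E(\omega)$.

*Proof.* We have $A_\omega=R-J(\omega)+PV_\omega-V_\omega$. Stationarity of $D_*$ gives $\mathbb E_{D_*}A_\omega=\Delta(\omega)$. Also,
$$\mathbb E_{D_*}[\phi_\omega^\top\bar\theta_\omega]=g_\omega^\top\bar\theta_\omega=u(\omega)^\top F_\omega\bar\theta_\omega=u(\omega)^\top\nabla J(\omega).\qquad∎$$

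### A.2 Proofs of Propositions 1–3

**Proof of Proposition 1.** Take $u(\omega)=F_\omega^{-1}g_\omega$, and apply Lemma 1 to
$$u(\omega')-u(\omega)=F_{\omega'}^{-1}\big[g_{\omega'}-g_\omega-(F_{\omega'}-F_\omega)u(\omega)\big].\qquad∎$$

**Proof of Proposition 2.** We use the following theorem (Stewart, 1989; Todd, 1990): if a real matrix $X$ has full column rank, then
$$\chi(X)=\sup_{\mathsf D}\|X(X^\top\mathsf DX)^{-1}X^\top\mathsf D\|<\infty,$$
where the supremum is over all positive definite diagonal matrices $\mathsf D$.

*Ergodicity.* The state transition matrix of any policy dominates $|\mathcal A|^{-1}$ times that of a deterministic policy, namely one that picks a most likely action in each state. There are finitely many deterministic policies, and each has a primitive matrix. So for some $n$ and $d_{\min}>0$, every policy has all $n$-step transition probabilities at least $d_{\min}$. Doeblin's condition gives Assumption 1, and all stationary state probabilities are at least $d_{\min}$.

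*The case $f(\omega)=\omega$.* Here $\phi_\omega(s,a)=\psi(s,a)-\sum_b\pi_\omega(b|s)\psi(s,b)$, so Assumption 2 holds. The function $\mathrm{KL}$ is convex, so $\mathcal W=\{\mathrm{KL}\le r\}$ is convex. On this set, $\pi_\omega(\pi^*(s)|s)\ge e^{-r/d_{\min}}$ for every $s$. Hence the entries of $w_\omega=D_*/D_\omega$ are at most $e^{r/d_{\min}}/d_{\min}$.

Let $\mathcal V$ be the space of functions $\psi(s,a)^\top v+b(s)$, and let the columns of $X$ be a basis of $\mathcal V$. With $\mathsf D_\omega=\operatorname{diag}(D_\omega)$, the matrix
$$\mathsf P_\omega=X(X^\top\mathsf D_\omega X)^{-1}X^\top\mathsf D_\omega$$
is the $L^2(D_\omega)$-orthogonal projection onto $\mathcal V$. Fix a linear map $\mathsf L:\mathcal V\to\mathbb R^p$ such that $q-\psi^\top\mathsf Lq$ depends only on $s$, for every $q\in\mathcal V$. Define
$$u(\omega)=\mathsf L\mathsf P_\omega w_\omega.$$
This map is bounded on $\mathcal W$, because $\|\mathsf P_\omega\|\le\chi(X)$.

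The coordinates of $\phi_\omega$ lie in $\mathcal V$ and are orthogonal in $L^2(D_\omega)$ to all functions of $s$. The difference $\mathsf P_\omega w_\omega-\phi_\omega^\top u(\omega)$ is such a function. Therefore
$$g_\omega=\mathbb E_{D_\omega}[\phi_\omega w_\omega]=\mathbb E_{D_\omega}[\phi_\omega\,\mathsf P_\omega w_\omega]=F_\omega u(\omega).$$

For the Lipschitz bound, note that $D_\omega$ is smooth in $\omega$, since the chain is finite and irreducible. Differentiate along a unit direction and put $\Lambda=\mathsf D_\omega^{-1}\dot{\mathsf D}_\omega$. Lemma 1 gives $\|\Lambda\|\le C_\phi+HC_\phi/d_{\min}$. Direct differentiation gives $\dot{\mathsf P}=\mathsf P\Lambda(I-\mathsf P)$ and $\dot w=-\Lambda w$, so
$$\dot u=-\mathsf L\mathsf P\Lambda\mathsf Pw.$$
This is uniformly bounded on the convex set $\mathcal W$, which proves Assumption 3.

*General $f$.* Mark the objects of the log-linear class, evaluated at $f(\omega)$, with a superscript $0$. Then $\phi_\omega=M_\omega^\top\phi^0$, which is bounded and Lipschitz. Also $g_\omega=M_\omega^\top g^0$ and $F_\omega=M_\omega^\top F^0M_\omega$. The right inverse $M_\omega^\dagger=M_\omega^\top(M_\omega M_\omega^\top)^{-1}$ is bounded and Lipschitz, and $f$ is Lipschitz. So $u(\omega)=M_\omega^\dagger u^0$ satisfies Assumption 3.

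Finally, if $Q_\omega=\psi^\top v+b(s)$, then $A_\omega=\phi_\omega^\top M_\omega^\dagger v$. Since $D_\omega$ has full support, the least-squares residual vanishes everywhere, and $\mathcal E(\omega)=0$. ∎

**Proof of Proposition 3.** By Lemma 2, $\Delta\le U\|\nabla J\|+\sup\mathcal E$ everywhere. We apply this inequality near a minimizer of $J$.

Fix $\omega$ and $r>0$, and let $\omega'$ minimize the coercive function $J(\cdot)+r\|\cdot-\omega\|^2$. Then $J(\omega')\le J(\omega)$ and $r\|\omega'-\omega\|^2\le1$. First-order optimality gives $\|\nabla J(\omega')\|=2r\|\omega'-\omega\|\le2\sqrt r$. Hence
$$\Delta(\omega)\le\Delta(\omega')\le2U\sqrt r+\sup\mathcal E.$$
Let $r\to0$. The second claim follows from Proposition 1 and the bound on $\mathcal E$ after (2). ∎

## B NAC Sample Complexity Analysis

In this appendix, $C$ denotes a deterministic constant that may change from line to line. It is bounded by a polynomial in $m$, $1/(1-\rho)$, $C_\phi$, $L_\phi$, $L_u$ and $B$. It never depends on $c$, $T$, $\delta$ or $\beta$.

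Put $h=\ell\beta/\kappa=\ell^2\beta/c$. Since $\ell\ge1$, the choices in (3) imply
$$k\le C\ell,\quad\rho^k\le\tfrac1T\le\beta,\quad\ell^2\beta=ch,\quad Th^2\le1,\quad\alpha_t\le h\le1,\quad S_T\le2\beta T.\tag{5}$$
Because $\beta/S_t\le1/(t+1)$, we also have
$$\sum_{t<T}\frac{\beta}{S_t}\le2\ell.\tag{6}$$

Let $\mathcal F_t=\sigma(x_0,\dots,x_t)$. The variables $\omega_t$, $\theta_t$ and $\eta_t$ are $\mathcal F_t$-measurable. Set $u_t=u(\omega_t)$ for $t<\tau$, and $u_t=u_{\tau-1}$ for $t\ge\tau$. This process is adapted, and for all $t$,
$$\|u_t\|\le B,\qquad\|u_{t+1}-u_t\|\le L_u\beta\|\theta_t\|.\tag{7}$$
A subscript $t$ on $\Delta$, $\mathrm{KL}$, $\mathcal E$, $\nabla J$, $F$ or $g$ means evaluation at $\omega_t$. Define
$$y_t=S_t\theta_t,\qquad p_t=y_t-u_t,\qquad G_t=e_tz_t,\qquad\xi_t=G_t-(\nabla J_t-F_t\theta_t),$$
$$\mathcal L_t=S_t\Delta_t+\mathrm{KL}_t+\frac\kappa2\|p_t\|^2.$$

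### B.1 Bounds on One-Step Changes

**Lemma 3.** For $t<T$, we have $\|G_t\|\le C\ell$ and $\|\xi_t\|\le C\ell$. Each of $\omega_t$, $\eta_t$, $\theta_t$ and $p_t$ changes by at most $Ch$ in one step.

*Proof.* We have $\eta_t\in[0,1]$ and $\|\theta_t\|\le B_t\le B$. So $|e_t|\le1+2C_\phi B$ and $\|z_t\|\le(k+1)C_\phi$. With Lemma 1, this gives the first two bounds.

The increments of $\omega_t$ and $\eta_t$ are at most $\beta B$ and $\alpha_t$. For the critic, compare both $\theta_{t+1}$ and $\theta_t$ with $\Pi_{B_{t+1}}\theta_t$. Since projection is nonexpansive and $B_t-B_{t+1}\le B\beta/S_{t+1}$,
$$\|\theta_{t+1}-\theta_t\|\le\alpha_t\|G_t\|+B_t-B_{t+1}\le Ch/S_{t+1}.$$
The claim for $p_t$ follows from $y_{t+1}-y_t=S_{t+1}(\theta_{t+1}-\theta_t)+\beta\theta_t$ and (7). ∎

### B.2 Drift of the Potential

**Lemma 4.** For $t<\min(T,\tau)$,
$$\mathcal L_{t+1}-\mathcal L_t\le\beta\mathcal E_t-\frac\beta{S_t}y_t^\top F_ty_t+\beta\langle p_t,\xi_t\rangle+C\Big(\frac{\kappa\beta}{S_t}+ch^2\Big)(1+\|y_t\|^2).$$

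*Proof.* We bound the change in each term of $\mathcal L_t$.

*Gap.* Write $S_{t+1}\Delta_{t+1}-S_t\Delta_t=S_t(\Delta_{t+1}-\Delta_t)+\beta\Delta_{t+1}$. By Lemma 1,
$$\Delta_{t+1}-\Delta_t\le-\beta\theta_t^\top\nabla J_t+\tfrac12L_J\beta^2\|\theta_t\|^2,\qquad\Delta_{t+1}\le\Delta_t+C\beta.$$
Since $S_t\|\theta_t\|^2\le\|y_t\|^2$,
$$S_{t+1}\Delta_{t+1}-S_t\Delta_t\le\beta\Delta_t-\beta y_t^\top\nabla J_t+C\beta^2(1+\|y_t\|^2).\tag{8}$$

*Divergence.* The gradient of $\mathrm{KL}$ is $-g_\omega$, which is $L_\phi$-Lipschitz. Hence
$$\mathrm{KL}_{t+1}-\mathrm{KL}_t\le-\beta g_t^\top\theta_t+C\beta^2.\tag{9}$$

*Critic.* Multiplying the critic update by $S_{t+1}$ gives
$$y_{t+1}=\Pi_{S_{t+1}B_{t+1}}\Big(y_t+\beta\theta_t+\frac\beta\kappa G_t\Big).$$
For either radius, $S_{t+1}B_{t+1}\ge B$, so this ball contains $u_{t+1}$. Therefore
$$\|p_{t+1}\|\le\Big\|p_t+q_t+\frac\beta\kappa G_t\Big\|,\qquad q_t=\beta\theta_t+u_t-u_{t+1}.$$
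Expanding the square,
$$\frac\kappa2\big(\|p_{t+1}\|^2-\|p_t\|^2\big)\le\beta\langle p_t,G_t\rangle+\kappa\|p_t\|\|q_t\|+\kappa\|q_t\|^2+\frac{\beta^2}\kappa\|G_t\|^2.\tag{10}$$

By (7), $\|q_t\|\le(1+L_u)\beta\|y_t\|/S_t\le C\beta$ and $\|p_t\|\le\|y_t\|+B$. So the second term on the right of (10) is at most $C(\kappa\beta/S_t)(1+\|y_t\|^2)$. The last two terms sum to at most $C\ell^3\beta^2/c\le Cch^2$.

For the first term, $F_tu_t=g_t$ because $t<\tau$. Thus
$$\langle p_t,G_t\rangle=y_t^\top\nabla J_t-u_t^\top\nabla J_t-\frac1{S_t}y_t^\top F_ty_t+g_t^\top\theta_t+\langle p_t,\xi_t\rangle.$$

Add (8), (9) and (10). The terms $\beta y_t^\top\nabla J_t$ and $\beta g_t^\top\theta_t$ cancel. Lemma 2 gives $\Delta_t-u_t^\top\nabla J_t=\mathcal E_t$, and $\beta^2\le ch^2$ absorbs the remaining errors. ∎

### B.3 Bound on the Markovian Noise

**Lemma 5.** For $2k\le t<T$, we have $\|\mathbb E[\xi_t\mid\mathcal F_{t-2k}]\|\le C\ell^2h$.

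*Proof.* Put $r=t-2k$ and condition on $\mathcal F_r$. Write $(\omega,\theta,\eta)=(\omega_r,\theta_r,\eta_r)$ and $\phi=\phi_\omega$. Define the update with frozen parameters,
$$\Gamma(x_{t-k},\dots,x_{t+1})=\big(R(x_t)-\eta+(\phi(x_{t+1})-\phi(x_t))^\top\theta\big)\sum_{j=t-k}^t\phi(x_j).$$
It satisfies $\|\Gamma\|\le C\ell$.

*Freezing the parameters.* By Lemma 3, all parameters at times $r,\dots,t$ are within $C\ell h$ of their values at time $r$. Assumption 2 and Lemma 1 then give
$$\|G_t-\Gamma\|\le C\ell^2h,\qquad\|(\nabla J_t-F_t\theta_t)-(\nabla J_r-F_r\theta)\|\le C\ell h.$$

*Freezing the sampling policy.* For $r\le j\le t$, the conditional law of $x_{j+1}$ given $\mathcal F_j$ is $P_{\omega_j}(x_j,\cdot)$. This law is within $2kC_\phi B\beta$ of $P_\omega(x_j,\cdot)$ in total variation. Replace these $2k+1$ kernels one at a time. The law of $(x_r,\dots,x_{t+1})$ is then seen to be within $C\ell^2\beta$ of that of the $P_\omega$-chain started at $x_r$.

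For that chain, the law of $(x_{t-k},\dots,x_{t+1})$ is within $m\rho^k\le m\beta$ of the stationary law. So $\mathbb E[\Gamma\mid\mathcal F_r]$ is within $C\ell^3\beta\le C\ell^2h$ of the stationary mean $\bar\Gamma$ of $\Gamma$.

*The stationary mean.* Let $(\bar x_i)$ be a stationary $P_\omega$-chain. Shifting time in each summand of $\Gamma$ gives
$$\bar\Gamma=\sum_{i=0}^k\mathbb E\Big[\phi(\bar x_0)\big(R(\bar x_i)-\eta+(\phi(\bar x_{i+1})-\phi(\bar x_i))^\top\theta\big)\Big].$$
Since $\mathbb E\phi(\bar x_0)=0$, we may replace $\eta$ by $J(\omega)$. The feature terms telescope, so
$$\bar\Gamma=\mathbb E_{D_\omega}\Big[\phi\sum_{i=0}^k\big(P_\omega^iR-J(\omega)\big)\Big]+\mathbb E_{D_\omega}\big[\phi\,(P_\omega^{k+1}\phi)^\top\big]\theta-F_r\theta.$$
By Assumption 1, the first term is within $C_\phi H\rho^{k+1}$ of $\nabla J_r$. The second has norm at most $C_\phi^2Bm\rho^{k+1}$. Both errors are at most $C\beta$. Adding all the errors proves the lemma. ∎

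**Lemma 6.** With probability at least $1-\delta$, for all $N\le T$,
$$\sum_{t<N}\beta\langle p_t,\xi_t\rangle\le\frac12+Cc+Cch^2\sum_{t<N}\|y_t\|^2.$$

*Proof.* For $t<2k$ we have $\|p_t\|\le(2+2k\beta)B\le C$. These indices contribute at most $C\ell^2\beta\le Cc$ in total.

For $t\ge2k$, define
$$Y_t=\beta\big\langle p_{t-2k},\ \xi_t-\mathbb E[\xi_t\mid\mathcal F_{t-2k}]\big\rangle.$$
Lemma 3 gives $\|p_t-p_{t-2k}\|\le C\ell h$ and $\|\xi_t\|\le C\ell$. Using Lemma 5 and $\ell^2\beta=ch$, we obtain
$$\beta\langle p_t,\xi_t\rangle\le Y_t+Cch^2(1+\|p_{t-2k}\|).\tag{11}$$

The variable $Y_t$ is $\mathcal F_{t+1}$-measurable and has mean zero given $\mathcal F_{t-2k}$. It satisfies $|Y_t|\le b_t$, where $b_t=C\ell\beta\|p_{t-2k}\|$ is $\mathcal F_{t-2k}$-measurable. Put
$$n=2k+1,\qquad\nu=2n\log(n/\delta)\le C\ell^2.$$
Hoeffding's lemma gives $\mathbb E[\exp(\nu Y_t-\nu^2b_t^2/2)\mid\mathcal F_{t-2k}]\le1$.

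Note that $Y_{t-n}$ is $\mathcal F_{t-2k}$-measurable. So along each residue class modulo $n$, the products of these exponentials form a nonnegative supermartingale starting at one. By Ville's maximal inequality, with probability at least $1-\delta/n$, all partial sums of $Y_t-\nu b_t^2/2$ in that class are at most $\nu^{-1}\log(n/\delta)=1/(2n)$.

Take a union bound over the $n$ classes. With probability at least $1-\delta$, for every $N\le T$,
$$\sum_{2k\le t<N}Y_t\le\frac12+C\ell^4\beta^2\sum_{2k\le t<N}\|p_{t-2k}\|^2\le\frac12+Cch^2\sum_{t<N}\|p_t\|^2.$$
Combine this with (11), and use $\|p_t\|\le\|y_t\|+B$ and $Th^2\le1$. ∎

### B.4 Sample Complexity of NAC

**Proof of Theorem 1.** Work on the event of Lemma 6, and let $N\le\min(T,\tau)$. Since $\|p_0\|\le2B$ and $\kappa\le c$, we have $\mathcal L_0\le\Delta_0+\mathrm{KL}_0+Cc$. Summing Lemma 4 over $t<N$ gives
$$\mathcal L_N\le\Delta_0+\mathrm{KL}_0+\frac12+Cc+\beta\sum_{t<N}\mathcal E_t+\sum_{t<N}\varrho_t+\sum_{t<N}\Big(\varrho_t\|y_t\|^2-\frac\beta{S_t}y_t^\top F_ty_t\Big),\tag{12}$$
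where $\varrho_t=C(\kappa\beta/S_t+ch^2)$. By (5) and (6),
$$\sum_{t<T}\varrho_t\le C(2\kappa\ell+cTh^2)\le Cc,\qquad\frac{S_t}\beta\varrho_t\le C(\kappa+2cTh^2)\le Cc.$$

With the shrinking radius, $\|y_t\|\le B$ and $F_t\succeq0$. So the last sum in (12) is at most $Cc$.

With the fixed radius, $F_t\succeq\lambda I$ for $t<N$. So each term of that sum is at most $(Cc-\lambda)(\beta/S_t)\|y_t\|^2$, which is nonpositive once $Cc\le\lambda$.

In both cases,
$$\mathcal L_N\le\Delta_0+\mathrm{KL}_0+\frac12+Cc+\beta\sum_{t<N}\mathcal E_t.$$
For the largest constant $C$ above, choose $c_0\le1$ so that $Cc_0\le1/2$ and, for the fixed radius, $Cc_0\le\lambda$. Dropping the term $\frac\kappa2\|p_N\|^2$ from $\mathcal L_N$ gives (4). ∎

**Proof of Corollary 1.** Proposition 1 gives Assumption 3, and $\tau>T$ by hypothesis. Apply (4) with $N=T$. Use $K\le2+\log C_\infty$, $\mathcal E_t\le\sqrt{C_\infty\varepsilon_{\rm actor}}$ and $\beta T=c\sqrt T/\ell^2$. ∎

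**Proof of Theorem 2.** Both choices of $\beta$ lie in $[1/T,\bar\beta]$. Work on the event of Theorem 1.

(i) Since $\beta T\varepsilon\le1$, inequality (4) gives
$$S_N\Delta_N+\mathrm{KL}_N\le K+1\qquad\text{for all }N\le\min(T,\tau).$$
If $\tau\le T$, then $\Delta_\tau\ge0$ would force $\mathrm{KL}_\tau\le K+1$, contradicting the definition of $\tau$. So $\tau>T$, and the claims follow from $\mathrm{KL}_N\ge0$.

(ii) If $\tau>T$, then (4) at $N=T$ gives $\Delta_T\le\varepsilon+K/(\beta T)$. If $\tau\le T$, then $\mathrm{KL}_\tau>K$, and (4) at $N=\tau$ gives $S_\tau\Delta_\tau\le\beta\tau\varepsilon$. Hence $\Delta_\tau\le\varepsilon$. ∎

**Proof of Corollary 2.** By Proposition 2, Theorem 2(i) applies with $\varepsilon=0$ and $K+1\le3+\log|\mathcal A|$. For the second bound, sum $(K+1)/S_t$ using (6). ∎

## C Proof of the Lower Bound

**Proof of Proposition 4.** Let $\mathcal S=\{0,1\}$, $\mathcal A=\{-1,1\}$, $R(s,a)=s$ and $\zeta=1/(8\sqrt T)$. For $\sigma\in\{-1,1\}$, define an MDP by
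$$P_\sigma(1\mid s,a)=\tfrac12+\sigma a\zeta.$$
Its optimal policy always plays $\sigma$. Take $\pi_\omega(a|s)\propto e^{a\omega}$ with $\omega\in\mathbb R$, and $\omega_0=0$.

*The hypotheses.* The state-action chain is stationary after two steps, so Assumption 1 holds with $m=4$ and $\rho=1/2$. The feature is $\phi_\omega=a-\tanh\omega$, so $C_\phi=2$ and $L_\phi=1$. Up to an additive constant, $Q_\omega(s,a)=s+\sigma\zeta a$. Hence $A_\omega=\sigma\zeta\phi_\omega$ and $\mathcal E\equiv0$. Finally,
$$u(\omega)=\frac{\sigma-\tanh\omega}{1-\tanh^2\omega}=\frac\sigma2e^{\mathrm{KL}(\omega)}.$$
Since $K+1\le3+\log2$, Assumption 3 holds on the interval $\{\mathrm{KL}\le K+1\}$ with $U=e^3$ and $L_u=2e^3$.

*The testing argument.* Let $\mathbb P_\sigma$ be the law of the observations and of the output $\hat\pi$. Whatever action is taken, one transition contributes relative entropy
$$2\zeta\log\frac{1+2\zeta}{1-2\zeta}\le16\zeta^2.$$
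So the relative entropy between $\mathbb P_1$ and $\mathbb P_{-1}$ is at most $1/4$. Let $E=\{\hat\pi(-1|0)\ge1/2\}$. Pinsker's inequality gives
$$\mathbb P_1(E)+\mathbb P_{-1}(E^c)\ge1-\sqrt{1/8}>\tfrac12.$$
Thus for some $\sigma$, we have $\hat\pi(-\sigma|0)\ge1/2$ with $\mathbb P_\sigma$-probability at least $1/4$.

The gap of $\hat\pi$ equals $2\zeta$ times its stationary probability of playing $-\sigma$. State $0$ has stationary probability at least $1/4$ under every policy. On the event above, the gap is therefore at least $\zeta/4=1/(32\sqrt T)$. ∎
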